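\documentclass{article}
\usepackage{amssymb,amsmath}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand{\pf}{\noindent Proof. }
\newcommand{\qed}{\hfill $\square$\smallskip}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\area}{\mathrm{area}}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\cu}{{\tt i}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{The Optimal Error Exponent of Sampling Methods for Block-Triangular
Block-Toeplitz Exponentials and General Matrix Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exponential of an $n\times n$ block-triangular block-Toeplitz subgenerator
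can be approximated by averaging $k$ exponentials of block $\epsilon$-circulant
matrices. In precision $\mu$ the error is about $\mu^{2k/(2k+1)}$. We ask
whether this exponent can be improved, and whether it depends on the Toeplitz
structure. We prove that every linear method based on $kn$ samples of the
generating function, with nodes and scalar weights independent of the
subgenerator, has worst-case error at least $\mu^\theta/(4\sqrt n)$ over all
block sizes, where $\theta=2kn/(2kn+n-1)$. Averaging attains $2\mu^\theta$. We
then show that the exponent $\theta$ is attained, with $k$ diagonalizations and
a constant polynomial in $n$ and $k$, for every real $n\times n$ contraction and
every function with real Taylor coefficients that is bounded on a larger disc.
In particular, one diagonalization gives an error $O(\mu^{2/3})$, in place of
the $O(\mu^{1/2})$ of Davies' approximate diagonalization.
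\end{abstract}

\section{Introduction}
Let $n\ge2$, let $U_0,\ldots,U_{n-1}$ be real $m\times m$ matrices, and suppose
that
\begin{equation}\label{U}
\TT(U)=\left[\begin{array}{cccc}
U_0 & U_1 & \ldots & U_{n-1}\\
    & U_0 & \ddots & \vdots \\
    &     & \ddots & U_1 \\
0   &     &        & U_0
\end{array}\right]
\end{equation}
is a subgenerator: its diagonal is negative, its other entries are nonnegative,
and no row sum is positive. We study how accurately $e^{\TT(U)}$ can be
assembled from a given number of exponentials of order $m$, when these are known
up to an error $\mu\in(0,1)$.

\subsection{Origin of the problem}
Matrices of the form \eqref{U} arise in the Erlangian approximation of fluid
queues. Bini, Dendievel, Latouche and Meini \cite{bdlm} compute $e^{\TT(U)}$ by
replacing $\TT(U)$ with a block $\epsilon$-circulant matrix, a device which goes
back to Bini \cite{bini84}. The FFT splits the new problem into $n$ exponentials
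of order $m$, at the price of multiplying the rounding errors by about
$1/|\epsilon|$. After balancing the two sources of error, these authors obtain
$O(\mu^{1/2})$ for a real $\epsilon$, $O(\mu^{2/3})$ for an imaginary
$\epsilon$, and $O(\mu^{2k/(2k+1)})$ for an average over $k$ values of
$\epsilon$. The second bound uses the complex step, as in Al-Mohy and Higham
\cite{ah10}.

The same balance occurs whenever Taylor coefficients are computed by the
trapezoidal rule on a circle; see Lyness and Moler \cite{lm67}, Lubich
\cite{lubich} and Abate and Whitt \cite{aw92}. Bornemann \cite{bornemann}
analyses the choice of the radius, and Ash {\it et al.} \cite{ajj} study the
best placement of nodes for derivatives of low order. We do not know of a lower
bound that covers arbitrary nodes and remains meaningful when $n$ is much larger
than $\log(1/\mu)$, as it is for fluid queues.

For a general matrix $X$, Davies \cite{davies} proposed to compute $f(X)$ by
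diagonalizing a nearby matrix, and conjectured that an error $O(\mu^{1/2})$ can
always be reached in this way. Banks {\it et al.} \cite{bkms} proved the
conjecture. They also showed, by means of a Jordan block, that their trade-off
between the size of the perturbation and the conditioning of the eigenvectors is
essentially optimal in high dimension.

The bounds of \cite{bdlm} lie beyond the exponent $1/2$, and this raises a
question with two sides. Is the exponent $2k/(2k+1)$ only a feature of
$\epsilon$-circulant matrices, which a better choice of the small exponentials
would improve? Or is it a benefit of the Toeplitz structure, which general
matrices do not share? We show that it is neither.

\subsection{Main results}
Throughout the paper we write
\[
\theta(N)=\frac{N}{N+n-1}.
\]
The number $\theta(2kn)$ is larger than $2k/(2k+1)$ and tends to it as
$n\to\infty$.

Put $U(z)=\sum_{i=0}^{n-1}z^iU_i$. A sampling method approximates each block of
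$e^{\TT(U)}$ by a fixed linear combination of $e^{U(z_1)},\ldots,e^{U(z_N)}$, or
by its real part. Our first result, Theorem \ref{th:low}, is that every such
method has worst-case error at least
\[
\frac{\mu^{\theta(2N)}}{4\sqrt n}
\]
over all subgenerators \eqref{U}, with $m$ arbitrary. The nodes and the weights
are arbitrary complex numbers, and the bound holds for all $N$, $n$ and $\mu$.
In the same model, the averaging method of \cite{bdlm} has error at most
$2\mu^{\theta(2N)}$, so it is optimal within a factor $8\sqrt n$. For nodes in
the closed unit disc the lower bound persists, up to a factor
$O(\log^4(2/\mu))$, when $m$ is fixed and the diagonal of $\TT(U)$ is scaled to
$-1$ (Theorem \ref{th:fixed}). For the recovery of Taylor coefficients from
noisy values, it extends to deterministic adaptive and nonlinear algorithms
(Theorem \ref{th:nonlin}).

These bounds come from an inequality for power sums, Theorem \ref{th:ps}.
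Estimates of Tur\'an type \cite{turan} typically have constants exponential in
the number of nodes, which would make them void here. Our constant does not
depend on the number of nodes.

The second result removes the structure. Let $X$ be a real $n\times n$ matrix
with $\|X\|_2\le1$, and let $f$ have real Taylor coefficients and be bounded on
a disc of radius greater than 1. We average $f(X+\epsilon E)$ over the values of
$\epsilon$ used in \cite{bdlm}, with a real Gaussian $E$. With probability at
least $2/3$, the $k$ diagonalizations give an error $O(\mu^{\theta(2kn)})$, with
a constant polynomial in $n$ and $k$. No linear formula with $kn$ values of $f$
has a better exponent for the Jordan block. Hence the worst-case exponent of
such formulas is exactly $\theta(2kn)$, for every $n$ and $k$; for complex data
it is $\theta(kn)$ (Theorem \ref{th:gen}). For small enough $\mu$, the upper
bound for real data holds with any backward stable eigensolver (Theorem
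\ref{th:fl}).

Section \ref{sec:samp} defines sampling methods and Section \ref{sec:ps} proves
the power sum inequality. The lower bounds are derived in Section \ref{sec:low},
and general matrices are treated in Section \ref{sec:gen}. Section \ref{sec:num}
evaluates the bounds in a typical case and discusses their scope.

\section{Sampling methods}\label{sec:samp}
Write $e^{U(z)}=\sum_{p\ge0}z^pA_p$. The first block-row of $e^{\TT(U)}$ is
$[A_0,\ldots,A_{n-1}]$. All the $A_p$ are nonnegative, and their sum $e^{U(1)}$
is substochastic.

A {\em sampling method} consists of nodes $z_1,\ldots,z_N\in\C$ and weights
$w_{ij}\in\C$, which may depend on $n$, $N$ and $\mu$, but not on $U$. A method
of type $d=1$ returns
\begin{equation}\label{eq:method}
\wt A_i=\sum_{j=1}^N w_{ij}\bigl(e^{U(z_j)}+\Delta_j\bigr),\qquad i=0,\ldots,n-1,
\end{equation}
where $\Delta_j$ is the error in the $j$th exponential. A method of type $d=2$
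returns as $\wt A_i$ the real part of this sum. The {\em error} of the method on
a class of subgenerators is the supremum of $\max_i\|\wt A_i-A_i\|_\infty$ over
the class and over all $\Delta_j$ with $\|\Delta_j\|_\infty\le\mu$. No other
rounding error is charged to the method.

The $\epsilon$-circulant method of \cite{bdlm} uses the roots of $z^n=\epsilon$
as nodes, and the circulant embedding uses roots of unity. The averaging method
\cite[Algorithm 5]{bdlm} takes the $k$ values
\begin{equation}\label{eq:epsj}
\epsilon_j=\cu^{1/k}\omega_k^j\,\delta,\qquad j=0,\ldots,k-1,
\end{equation}
where $\cu^2=-1$, $\omega_k=e^{2\pi\cu/k}$ and $\delta>0$. It has type 2, and
its nodes are the $N=kn$ roots of $z^N=\cu\delta^k$. In all three cases
$w_{ij}=z_j^{-i}/N$. We record the standard aliasing estimate for comparison.

\begin{proposition}\label{prop:up}
Let $d\in\{1,2\}$, $dN\ge n$ and $r=\mu^{1/(dN+n-1)}$. The method of type $d$
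whose nodes are the roots of $z^N=\cu r^N$, with $w_{ij}=z_j^{-i}/N$, has error
at most $2\mu^{\theta(dN)}$ on the class of all subgenerators \eqref{U}.
\end{proposition}

\pf
If all $\Delta_j=0$, the sum \eqref{eq:method} equals
$\sum_t(\cu r^N)^tA_{i+tN}$, where $t$ runs over the integers with $i+tN\ge0$.
Since $i<dN$ we have $t>-d$. For $d=2$ the real part removes the odd values of
$t$. So the only terms besides $A_i$ have $t\ge d$, and their sum has norm at
most $r^{dN}$. The $\Delta_j$ contribute at most $\mu r^{1-n}$. Both quantities
equal $\mu^{\theta(dN)}$.
\qed

\section{An inequality for power sums}\label{sec:ps}
To extract the coefficient of degree $q=n-1$, a method needs power sums
$\sum_jw_jz_j^p$ which are close to 1 for $p=q$ and small for all $p>q$. We show
that such a sudden drop requires large weights. From now on $q=n-1$.

\subsection{A ratio of Gram determinants}

\begin{proposition}\label{prop:det}
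Let $\Lambda$ be a diagonal matrix of order $N$ with spectral radius less than
1, let $v\in\C^N$, and define
\[
G_p=\sum_{i\ge p}(\Lambda^iv)(\Lambda^iv)^H,\qquad p\ge0.
\]
If $\Gamma>0$ satisfies $\Gamma\ge\|G_0\|_2$, then for every $\tau>0$
\[
\frac{\det(G_q+\tau I)}{\det(G_{q+1}+\tau I)}\le
\Bigl(1+\frac\Gamma\tau\Bigr)^{\theta(N)}.
\]
\end{proposition}

\pf
By continuity we may assume that the diagonal entries of $\Lambda$ are distinct
and nonzero and that $v$ has no zero entry. Then every $G_p$ is positive
definite. Write its eigenvalues as $\Gamma e^{-x_j(p)}$, where
$0\le x_1(p)\le\cdots\le x_N(p)$, and put
\[
S_\ell(p)=\sum_{j=1}^\ell\bigl(x_j(p+1)-x_j(p)\bigr),\qquad S_0(p)=0.
\]

We use two properties of these numbers. First, $G_p-G_{p+1}$ is positive
semidefinite of rank one, so the eigenvalues interlace:
\begin{equation}\label{eq:inter}
x_j(p)\le x_j(p+1)\le x_{j+1}(p),
\end{equation}
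where the second inequality is omitted for $j=N$.

Second, $S_\ell(p)$ is nonincreasing in $p$. Indeed,
$G_p=\Lambda^pG_0(\Lambda^p)^H$. Hence the product of the $\ell$ largest
eigenvalues of $G_p$ is $\|D^pC\|_2^2$, where $D$ and $C$ are the $\ell$th
compound matrices of $\Lambda$ and $G_0^{1/2}$. Since $D$ is diagonal,
\[
\|D^pC\|_2^2=\max_{\|\xi\|_2=1}\sum_i|D_{ii}|^{2p}\,|(C\xi)_i|^2 .
\]
Sums and maxima of log-convex sequences are log-convex. Thus
$\sum_{j\le\ell}x_j(p)$ is concave in $p$, which is the claim.

Now define $y_j(p)=x_j(p)-S_{j-1}(p)$. We have $y_1(p)\ge0$ and, by
\eqref{eq:inter}, $y_{j+1}(p)-y_j(p)=x_{j+1}(p)-x_j(p+1)\ge0$. For $j\le\ell$ it
follows that
\[
\begin{split}
y_\ell(q)\ge y_j(q)&\ge x_j(q)-S_{j-1}(0)\\
&=x_j(q)-x_j(0)+y_j(0)\ge x_j(q)-x_j(0).
\end{split}
\]
Summing over $j=1,\ldots,\ell$, we obtain
\begin{equation}\label{eq:key}
Ny_\ell(q)\ge\ell y_\ell(q)\ge\sum_{p=0}^{q-1}S_\ell(p)\ge qS_\ell(q).
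\end{equation}

Let $\mathcal I$ be the union of the intervals $[x_j(q),x_j(q+1)]$, whose
interiors are disjoint by \eqref{eq:inter}. Let $c(t)$ be the measure of
$\mathcal I\cap[0,t]$. If $t$ lies in the $\ell$th interval, then
$c(t)\le S_\ell(q)$ and $t-c(t)=y_\ell(q)$. So \eqref{eq:key} gives
$qc(t)\le N(t-c(t))$, that is,
\[
c(t)\le\theta(N)\,t.
\]
As $c$ is continuous, and locally constant outside $\mathcal I$, this holds for
all $t\ge0$.

Finally, let $\phi(t)=\Gamma e^{-t}/(\Gamma e^{-t}+\tau)$. This function is
decreasing, and it is the derivative of $-\log(\Gamma e^{-t}+\tau)$. Two
integrations by parts give
\[
\begin{split}
\log\frac{\det(G_q+\tau I)}{\det(G_{q+1}+\tau I)}
&=\int_{\mathcal I}\phi(t)\,dt=\int_0^\infty c(t)\,|\phi'(t)|\,dt\\
&\le\theta(N)\int_0^\infty\phi(t)\,dt=\theta(N)\log(1+\Gamma/\tau).
\end{split}
\]
\qed

\subsection{The inequality}

\begin{theorem}\label{th:ps}
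Let $z_j,w_j\in\C$ for $j=1,\ldots,N$, and put $s_p=\sum_jw_jz_j^p$ and
$M=\sum_j|w_j|$. If $|s_p|\le\eta$ for all $p>q$, then
\[
|s_q|\le3\sqrt{q+1}\;M^{N/(N+q)}\,\eta^{q/(N+q)}.
\]
\end{theorem}

\pf
We may assume that $\eta>0$. Merge equal nodes, which does not increase $M$, and
discard the nodes with zero weight. By inverting a Vandermonde matrix, we see
that each remaining $w_jz_j^p$ is a fixed linear combination of
$s_p,\ldots,s_{p+N-1}$. It is therefore bounded in $p$, and $|z_j|\le1$. We
restore the number $N$ by adding terms with $z_j=w_j=0$. If now $M=0$ there is
nothing to prove.

Put $\rho=\sqrt{q/n}$, so that $\sum_{p\ge0}\rho^{2p}=n$ and $\rho^{-2q}\le e$.
Let $\Lambda=\rho\,\diag(z_j)$ and $v_j=|w_j|^{1/2}$, and choose $u_j$ with
$|u_j|=v_j$ and $\overline u_jv_j=w_j$. Then
\[
u^H\Lambda^pv=\rho^ps_p,\quad u^Hu=M,\quad
\mathrm{trace}(G_0)\le nM,\quad u^HG_{q+1}u\le n\eta^2.
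\]
Take $\Gamma=nM$ and $\tau=n\eta^2/M$, and set $B=G_{q+1}+\tau I$,
$b=\Lambda^qv$ and $\theta=\theta(N)$. By Proposition \ref{prop:det},
\[
1+b^HB^{-1}b=\frac{\det(B+bb^H)}{\det B}\le(1+\Gamma/\tau)^\theta
\le1+(M/\eta)^{2\theta}.
\]
The Cauchy--Schwarz inequality now yields
\[
\rho^{2q}|s_q|^2=|u^Hb|^2\le(u^HBu)(b^HB^{-1}b)\le2n\eta^2(M/\eta)^{2\theta},
\]
and the result follows from $\sqrt{2e}<3$.
\qed

The exponents cannot be improved. For $z_j=r\omega_N^j$ with $r<1$ and
$w_j=z_j^{-q}/N$, one has $s_q=1$, $M=r^{-q}$ and $\eta=r^N$.

\begin{corollary}\label{cor:key}
Let $s_p=\sum_{j=1}^Nw_jz_j^p$ if $d=1$, and $s_p=\re\sum_{j=1}^Nw_jz_j^p$ if
$d=2$. If
\begin{equation}\label{eq:three}
|s_q-1|\le\eta,\qquad\sup_{p>q}|s_p|\le\eta,\qquad\mu\sum_{j=1}^N|w_j|\le\eta,
\end{equation}
then $\eta\ge\mu^{\theta(dN)}/(4\sqrt n)$.
\end{corollary}

\pf
For $d=2$, $s_p$ is a power sum with the $2N$ nodes $z_j,\overline z_j$ and the
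weights $w_j/2,\overline w_j/2$, so $M$ is unchanged. In both cases Theorem
\ref{th:ps} gives $1\le\eta+3\sqrt n\,\eta\mu^{-\theta(dN)}\le
4\sqrt n\,\eta\mu^{-\theta(dN)}$.
\qed

\section{Lower bounds for the exponential of a block-triangular block-Toeplitz
matrix}\label{sec:low}
It is enough to examine the last block $\wt A_q$. Given a sampling method, we
put $w_j=w_{qj}$ and $M=\sum_j|w_j|$, and we define $s_p$ as in Corollary
\ref{cor:key}. We also put $\sigma_q=s_q-1$, and $\sigma_p=s_p$ for $p\ne q$.
When all the $\Delta_j$ vanish,
\begin{equation}\label{eq:err}
\wt A_q-A_q=\sum_{p\ge0}\sigma_pA_p.
\end{equation}
The two choices $\Delta_j=\pm\mu(\overline w_j/|w_j|)I$ change $\wt A_q$ by
$\pm\mu MI$. Therefore the error $\eta$ of the method on any nonempty class
satisfies
\begin{equation}\label{eq:noise}
\mu M\le\eta.
\end{equation}

\subsection{Blocks of arbitrary size}

\begin{theorem}\label{th:low}
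Every sampling method of type $d$ with $N$ nodes has error at least
$\mu^{\theta(dN)}/(4\sqrt n)$ on the class of all subgenerators \eqref{U} with
$n$ block-rows and arbitrary $m$.
\end{theorem}

\pf
Let $\eta$ be the error. Fix $p\ge q$ and $\beta>0$, and take $m=p+1$. Let
$U_0=-\diag(\beta,\ldots,\beta,1/\beta)$, let $U_1$ have $\beta$ on the first
superdiagonal and zeros elsewhere, and let the other blocks vanish. Then
$\TT(U)$ is a subgenerator, and the $(1,m)$ entry of $e^{U(z)}$ is
$\pi_\beta z^p$. Here $\pi_\beta$ is the probability that the Markov process
with subgenerator $U(1)$, started in state 1, is in state $m$ at time 1. By
\eqref{eq:err}, $\pi_\beta|\sigma_p|\le\eta$. Since $\pi_\beta\to1$ as
$\beta\to\infty$, we have $|\sigma_p|\le\eta$. Together with \eqref{eq:noise},
this gives \eqref{eq:three}.
\qed

\begin{remark}\rm
The proof involves only $U_0$ and $U_1$. The bound therefore remains true if
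each $U(z_j)$ is replaced by $U_0+\sum_{i\ge1}x_{ij}U_i$, with arbitrary
coefficients $x_{ij}\in\C$ independent of $U$.
\end{remark}

\begin{remark}\rm
Theorem \ref{th:low} also bounds the cost of high accuracy. A sampling method
with error at most $B\mu$, where $B\ge1$, must have
\[
dN\ge(n-1)\left(\frac{\log(1/\mu)}{\log(4B\sqrt n)}-1\right).
\]
\end{remark}

\subsection{Blocks of fixed size, after scaling}
The test matrices above have large blocks and large rates. In applications $m$
is small, and in \cite{bdlm} the matrix is scaled so that its entries have
modulus at most 1. Neither restriction changes the exponent.

\begin{theorem}\label{th:fixed}
Fix $m\ge1$ and let $L=\lceil\log_2(1/\mu)\rceil$. Every sampling method of type
$d$ with $N$ nodes in the closed unit disc has error at least
\[
\frac{\mu^{\theta(dN)}}{1728\,L^4\sqrt n}
\]
on the class of subgenerators \eqref{U} with $m\times m$ blocks and $U_0=-I$.
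\end{theorem}

\pf
Let $\eta$ be the error. For $1\le b\le q$ and $(x,y)\in Q=[0,1/2]^2$, the class
contains the matrix given by $U(z)=(-1+xz^q+yz^b)I$. By \eqref{eq:err}, the
function
\[
g(x,y)=\sum_{i,l\ge0}\sigma_{iq+lb}\frac{x^iy^l}{i!\,l!}
\]
satisfies $|g|\le e\eta$ on $Q$.

For $(x,y)=(1/2,0)$ and $\Delta_j=0$, we have $A_q=(2e)^{-1}I$ and
$\|\wt A_q\|_\infty\le M$. Thus $(2e)^{-1}\le M+\eta\le2\eta/\mu$ by
\eqref{eq:noise}. Since $|z_j|\le1$, it follows that
\begin{equation}\label{eq:crude}
|\sigma_p|\le M+1\le12\eta/\mu\le12\cdot2^L\eta\qquad\hbox{for all }p.
\end{equation}
Let $g_L$ be the part of $g$ of total degree at most $L$. On $Q$ we have
\[
|g-g_L|\le12\cdot2^L\eta\sum_{t>L}\frac1{t!}\le24\eta,
\]
whence $|g_L|\le27\eta$. By A.~A. Markov's inequality, each partial derivative
multiplies the maximum on $Q$ of a polynomial of degree at most $L$ by at most
$K=4L^2$. Now $\sigma_{iq+b}=\partial_x^i\partial_yg_L(0,0)$ for $i<L$, so that
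\[
|\sigma_{iq+b}|\le27K^{i+1}\eta.
\]
For $i\ge L$ the same bound follows from \eqref{eq:crude}. Consequently
$|\sigma_p|\le27K^{1+p/q}\eta$ for all $p\ge1$.

Replace $z_j$ by $K^{-1/q}z_j$ and $w_j$ by $Kw_j$. This multiplies $s_p$ by
$K^{1-p/q}$ and $M$ by $K$. The new nodes and weights satisfy \eqref{eq:three}
with $27K^2\eta=432L^4\eta$ in place of $\eta$, and Corollary \ref{cor:key}
applies.
\qed

\subsection{Adaptive and nonlinear algorithms}
When the generating function is accessible only through its values, the
assumption of linearity can be dropped. The reduction is the usual duality
argument of optimal recovery \cite{mr77}.

\begin{theorem}\label{th:nonlin}
Consider the series $f(z)=\sum_pf_pz^p$ with $\sum_p|f_p|\le1$, with complex
coefficients if $d=1$ and real coefficients if $d=2$. Suppose that a
deterministic algorithm chooses $N$ points of the closed unit disc, possibly
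adaptively, and receives the values of $f$ there with errors at most $\mu$. Then
its worst-case error in estimating $f_{n-1}$ is at least
$\mu^{\theta(dN)}/(4\sqrt n)$.
\end{theorem}

\pf
Let $z_1,\ldots,z_N$ be the points chosen when all the answers are 0. Let $\eta$
be the norm of the functional $f\mapsto f_q$ with respect to
\[
\|f\|=\max\Bigl\{\sum_p|f_p|,\ \mu^{-1}\max_j|f(z_j)|\Bigr\}.
\]
If $\|f\|\le1$, then both $f$ and $-f$ are consistent with these answers, so the
worst-case error is at least $\eta$. By the Hahn--Banach theorem there are $b_p$
and $w_j$ such that $\sup_p|b_p|+\mu\sum_j|w_j|=\eta$ and
$f_q=\sum_pb_pf_p+\sum_jw_jf(z_j)$ for all $f$; when $d=2$, the last sum is
replaced by its real part. The choices $f=z^p$ give \eqref{eq:three}.
\qed

\section{Functions of a general matrix}\label{sec:gen}
In this section $\|\cdot\|$ is the spectral norm, $X\in\C^{n\times n}$ satisfies
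$\|X\|\le1$, and $0<a\le1$. We denote by $\mathcal F_a$ the class of analytic
functions with $|f(z)|\le1$ for $|z|<1+a$. For instance, $e^{z-2}$ belongs to
$\mathcal F_1$. In the {\em complex case} we put $d=1$. In the {\em real case}
$X$ is real, $\mathcal F_a$ is restricted to functions with real Taylor
coefficients, and $d=2$. A {\em Gaussian matrix} is an $n\times n$ matrix with
independent real standard normal entries.

Algorithm \ref{alg:avg} combines the averaging of \cite{bdlm} with a random
perturbation, as proposed in \cite{davies}.

\begin{algorithm}\caption{Function of a matrix by diagonalization and
averaging}\label{alg:avg}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{The matrix $X$, a function $f\in\mathcal F_a$, an integer $k\ge1$, a
number $0<\delta<a$}
\Output{An approximation $Z$ of $f(X)$}
\BlankLine
Draw a Gaussian matrix $G$ and set $E=G/(4\sqrt n)$

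Set $Y_j=X+\epsilon_jE$ for $j=0,\ldots,k-1$, with $\epsilon_j$ as in
\eqref{eq:epsj}

Diagonalize $Y_j=V_j\Lambda_jV_j^{-1}$ and solve $Z_jV_j=V_jf(\Lambda_j)$ for
$Z_j$

Set $Z=\frac1k\sum_jZ_j$; in the real case replace $Z$ by $\re(Z)$
\end{algorithm}

The approximation error is easily bounded. Suppose that $\|E\|\le1$. By von
Neumann's inequality, the analytic function $\Phi(\epsilon)=f(X+\epsilon E)$ has
norm at most 1 for $|\epsilon|<a$. Let $\Psi(t)$ be the mean of $\Phi(\xi t)$,
where $\xi$ runs over the $k$th roots of $\cu$ if $d=1$, and over the $2k$th
roots of $-1$ if $d=2$. In exact arithmetic $Z=\Psi(\delta)$. The function
$\Psi-f(X)$ has norm at most 2 and vanishes to order $dk$ at the origin, so the
Schwarz lemma gives
\begin{equation}\label{eq:approx}
\|Z-f(X)\|\le2(\delta/a)^{dk}.
\end{equation}

\subsection{Conditioning of the perturbed matrices}
For a matrix $Y$ with simple eigenvalues $\lambda_i$ and spectral projectors
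$P_i$, put
\[
\nu(Y)=\Bigl(\sum_{i=1}^n\|P_i\|^2\Bigr)^{1/2},\qquad
\gap(Y)=\min_{i\ne l}|\lambda_i-\lambda_l|.
\]
The $P_i$ have rank one, so their spectral and Frobenius norms agree.

The factor $d=2$ in \eqref{eq:approx} requires $E$ to be real, while the
$\epsilon_j$ are not. Up to a scalar, $Y_j$ is then a real perturbation of a
nonreal matrix. The bounds on $\nu$ in \cite{bkms} concern complex
perturbations, and those of Jain {\it et al.} \cite{jss} and Banks {\it et al.}
\cite{bgks} concern real matrices. We reduce our case to a complex perturbation
by moving off the real matrices along a short analytic arc. We first need a
version of \cite[Theorem 1.5]{bkms} with unequal variances; the argument is
adapted from that paper.

\begin{proposition}\label{prop:gauss}
Let $G,G'$ be independent Gaussian matrices, and let $Y=X+\sigma(cG+\cu sG')$,
where $\sigma\in\C$ and $c,s\in\mathbb R$ are nonzero. For every open set
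$\Omega\subset\C$,
\[
\Ex\sum_{\lambda_i\in\Omega}\|P_i\|^2\le\frac{n\,\area(\Omega)}{2\pi|\sigma|^2|cs|}.
\]
\end{proposition}

\pf
Put $\kappa=(2\pi|\sigma|^2|cs|)^{-1}$. The entries of $Y$ are independent
planar Gaussian variables with a common covariance $\Sigma$, and
$\sqrt{\det\Sigma}=|\sigma|^2|cs|$. In particular, the eigenvalues of $Y$ are
almost surely simple.

Fix $z$ and $l$. Let $y$ be the $l$th column of $Y-zI$, and let $u$ be a unit
vector orthogonal to the other columns and depending only on them. The $l$th row
of $(Y-zI)^{-1}$ has norm $1/|u^Hy|$. Given $u$, the covariance of $u^Hy$ is a
convex combination of rotations of $\Sigma$. Since $\sqrt{\det}$ is concave on
positive definite $2\times2$ matrices, the density of $u^Hy$ is at most
$\kappa$. Hence the set
\[
\Omega_t=\{z\in\Omega:\ \|e_l^T(Y-zI)^{-1}\|\ge1/t\}
\]
has expected area at most $\pi\kappa t^2\area(\Omega)$. The partial fraction
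expansion of the resolvent shows that
\[
\liminf_{t\to0}\frac{\area(\Omega_t)}{\pi t^2}\ge
\sum_{\lambda_i\in\Omega}\|e_l^TP_i\|^2.
\]
We conclude by applying Fatou's lemma and summing over $l$.
\qed

We also use two published facts. A Gaussian matrix satisfies
$\Pr[\|G\|>2\sqrt n+t]\le e^{-t^2/2}$ \cite[Theorem II.13]{ds01}. If $\chi$ is a
monic polynomial of degree $n$, then the set $\{z:|\chi(z)|\le r^n\}$ has area
at most $\pi r^2$ (P\'olya \cite{polya}).

\begin{proposition}\label{prop:reg}
Let $0<\delta\le1$ and $K=2^{10}k^{3/2}n^2\delta^{1/n-1}$. With probability at
least $2/3$, one has $\|E\|\le1$, and all the $Y_j$ have simple eigenvalues and
satisfy
\[
\nu(Y_j)\le K,\qquad\gap(Y_j)\ge\frac{\delta}{2^{10}k^2n^{9/2}K}.
\]
\end{proposition}

\pf
Let $G'$ be a Gaussian matrix independent of $G$, and let $\mathcal B$ be the
event that $\|G\|,\|G'\|\le4\sqrt n$. Its complement has probability at most
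$2e^{-2n}<1/12$. Fix $j$, put $\sigma=\epsilon_j/(4\sqrt n)$ and
$h=1/(16kn^2)$, and define
\[
Y(\zeta)=X+\sigma(G\cos\zeta+G'\sin\zeta),\qquad\zeta\in\C,
\]
so that $Y(0)=Y_j$. A real translation of $\zeta$ rotates the pair $(G,G')$, and
therefore preserves the law of the random function $Y(\cdot)$. We exclude three
events.

(i) Let $|\zeta|=h$ and $b=\mathrm{Im}\,\zeta\ne0$. Then $Y(\zeta)$ has the law
of the matrix in Proposition \ref{prop:gauss}, with $c=\cosh b$ and
$s=\sinh b$, so that $|cs|\ge|b|$. On $\mathcal B$ we have
$\|Y(\zeta)-X\|\le e^h\delta\le2\delta$. If $\lambda$ is an eigenvalue of
$Y(\zeta)$, then the singular values of $\lambda I-X$ are at most 4, and the
smallest is at most $2\delta$. Thus $\lambda$ belongs to
\[
\Omega=\{z:|\det(zI-X)|<4^n\delta\},\qquad\area(\Omega)\le16\pi\delta^{2/n}.
\]
Proposition \ref{prop:gauss} gives
$\Ex[1_{\mathcal B}\,\nu(Y(\zeta))^2]\le128\,n^2\delta^{2/n-2}/|b|$. Let
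$\overline\nu$ be the mean of $\nu(Y(\zeta))$ on the circle $|\zeta|=h$. The
mean of $|\sin t|^{-1/2}$ over a period is at most 2, so
\[
\Ex[1_{\mathcal B}\,\overline\nu]\le2\sqrt{128}\,n\delta^{1/n-1}h^{-1/2}\le\frac K{8k}.
\]
Hence $\mathcal B\cap\{\overline\nu>K\}$ has probability at most $1/(8k)$.

(ii) The discriminant of the characteristic polynomial of $Y(\zeta)$ is a
trigonometric polynomial of degree at most $n(n-1)$. Almost surely it does not
vanish identically, since its value at 0 is a nonzero polynomial in the entries
of $G$. It then has at most $2n(n-1)$ zeros modulo $2\pi$. By translation
invariance, the expected number of zeros with $|\re\,\zeta|\le h$ is at most
$2n(n-1)h/\pi$; this way of counting zeros is borrowed from Kane \cite{kane}. So
the probability that $Y(\zeta)$ has a multiple eigenvalue for some
$|\zeta|\le h$ is at most $n^2h=1/(16k)$.

(iii) Write the projectors of $Y(0)$ as $P_i=\|P_i\|x_iy_i^H$, with unit vectors
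$x_i,y_i$ depending only on $G$. Given $G$, either the real or the imaginary
part of $y_i^HG'x_l$ is normal with variance at least $1/2$. Therefore
$\Pr[|y_i^HG'x_l|<h]\le2h$. The probability that this happens for some $i<l$ is
at most $n^2h=1/(16k)$.

Suppose that $\mathcal B$ holds and that none of the three events occurs. By
(ii), the eigenvalues and the projectors of $Y(\zeta)$ are analytic in a
neighbourhood of the disc $|\zeta|\le h$. Cauchy's formula, applied to the vector
$(P_1(\zeta),\ldots,P_n(\zeta))$, gives
\[
\nu(Y(0))\le\overline\nu\le K,\qquad\|P_l'(0)\|\le K/h.
\]
Differentiate $YP_l=\lambda_lP_l$ at $\zeta=0$, and multiply on the left by
$P_i$, where $i<l$. We find
\[
\sigma P_iG'P_l=(\lambda_l-\lambda_i)P_iP_l'(0).
\]
The norm of the left-hand side is at least $|\sigma|h\|P_i\|$, by (iii) and
because $\|P_l\|\ge1$. Hence $|\lambda_l-\lambda_i|\ge|\sigma|h^2/K$, which is
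the stated bound on the gap.

Summing over $j$, the total probability of failure is at most
$1/12+k/(4k)=1/3$.
\qed

\subsection{The optimal exponent}
Algorithm \ref{alg:avg} is a linear formula in $kn$ values of $f$, and we compare
it with all such formulas. Let $\mathcal E_k(X)$ be the infimum of
\[
\sup_{f\in\mathcal F_a}\ \sup_{|\Delta_j|\le\mu}
\Bigl\|f(X)-\sum_{j=1}^{kn}\bigl(f(\lambda_j)+\Delta_j\bigr)W_j\Bigr\|
\]
over all nodes $|\lambda_j|<1+a$ and all matrices $W_j\in\C^{n\times n}$. In the
real case the sum is replaced by its real part. The nodes and the matrices may
depend on $X$ and $\mu$ in any way, and need not come from diagonalizations.

\begin{theorem}\label{th:gen}
Let $\theta=\theta(dkn)$. For every $X$ with $\|X\|\le1$, real if $d=2$,
\[
\mathcal E_k(X)\le3\bigl(2^{10}k^{3/2}n^{5/2}a^{-1}\mu\bigr)^\theta.
\]
For the nilpotent Jordan block $J$ of order $n$,
\[
\mathcal E_k(J)\ge\frac{\mu^\theta}{4\sqrt n\,(1+a)^{n-1}}.
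\]
\end{theorem}

\pf
Put $\overline\mu=2^{10}k^{3/2}n^{5/2}a^{-1}\mu$. If $\overline\mu\ge1$, the
choice $W_j=0$ proves the first bound. Otherwise apply Algorithm \ref{alg:avg}
with $\delta=at$, where $t=\overline\mu^{\,\theta/(dk)}$. This choice gives
\begin{equation}\label{eq:bal}
t^{dk}=\overline\mu\,t^{1/n-1}=\overline\mu^{\,\theta}.
\end{equation}
The $W_j$ are the spectral projectors of $Y_0,\ldots,Y_{k-1}$ divided by $k$. On
the event of Proposition \ref{prop:reg} their norms add up to at most
$\sqrt nK$. By \eqref{eq:approx} and \eqref{eq:bal}, the error is at most
$2t^{dk}+\sqrt nK\mu\le3\overline\mu^{\,\theta}$.

For the second bound, put $R=1+a$ and consider a formula with error $\eta$ for
$J$. Let $z_j=\lambda_j/R$ and $w_j=R^q(W_j)_{1n}$. For $f(z)=(z/R)^p$, the
$(1,n)$ entry of $f(J)$ equals $R^{-q}$ if $p=q$, and 0 otherwise. This gives
the first two conditions in \eqref{eq:three}, with $R^q\eta$ in place of $\eta$.
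The third follows by taking $f=0$ and $\Delta_j=\mu\overline w_j/|w_j|$.
Corollary \ref{cor:key} completes the proof.
\qed

Thus, for fixed $n$, $k$ and $a$, the supremum of $\mathcal E_k(X)$ over $X$ has
the exact order $\mu^{\theta(dkn)}$. For $a=1/n$ the two bounds differ by a
factor polynomial in $n$ and $k$. The extremal matrix $J$ is, up to a shift, the
subgenerator of the Erlang distribution.

\subsection{Numerical stability}
So far only the values of $f$ were inexact. We now allow errors in the other
steps of Algorithm \ref{alg:avg}. For each $Y=Y_j$, let $\wh\Lambda$, $\wh V$
and $\wh Z$ be the computed versions of $\Lambda_j$, $V_j$ and $Z_j$. We assume
the following.
\begin{itemize}
\item[(H1)] The diagonal matrix $\wh\Lambda$ lists, with multiplicities, the
eigenvalues of a matrix $Y+\Delta$ with $\|\Delta\|\le\mu$.
\item[(H2)] The columns of $\wh V$ have norm at least 1, and
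$\|Y\wh V-\wh V\wh\Lambda\|_F\le\mu$.
\item[(H3)] $\|\wh Z\wh V-\wh Vf(\wh\Lambda)\|\le\mu(1+\|\wh Z\|)$, and the
final mean is formed with an error of norm at most $\mu$.
\end{itemize}
These are the usual guarantees of a backward stable eigensolver and linear
solver, when $f$ is evaluated accurately and $\mu$ includes their
dimension-dependent constants.

\begin{theorem}\label{th:fl}
Assume {\rm(H1)--(H3)} and $dk\ge2$. Let $\theta=\theta(dkn)$, and suppose that
\[
\overline\mu=2^{33}k^5n^9a^{-3}\mu\le2^{-dk-1}.
\]
Then, with probability at least $2/3$, Algorithm \ref{alg:avg} with
$\delta=a\overline\mu^{\,\theta/(dk)}$ computes $f(X)$ with an error at most
$3\overline\mu^{\,\theta}$, for all $f\in\mathcal F_a$.
\end{theorem}

\pf
Put $t=\delta/a$. Then \eqref{eq:bal} holds, so $t^{dk+1-1/n}=\overline\mu$ and
$t\le1/2$. As $dk\ge2$, we have $\delta^{3-2/n}\ge a^3\overline\mu$, which is
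equivalent to
\begin{equation}\label{eq:small}
2^{13}k^2n^5K^2\mu\le\delta.
\end{equation}
We work on the event of Proposition \ref{prop:reg}. Write
$Y=Y_j=V\Lambda V^{-1}$, where $V$ has unit columns. Then $\|V\|\le\sqrt n$ and
$\|V^{-1}\|\le\nu(Y)\le K$. By \eqref{eq:small}, $g=\gap(Y)$ satisfies
$g\ge8\sqrt nK\mu$.

We first bound $\wh V^{-1}$. By (H1), the Bauer--Fike theorem and the continuity
of eigenvalues, we may order the eigenvalues so that
$|\wh\lambda_i-\lambda_i|\le g/8$. The matrix $C=V^{-1}\wh V$ satisfies
$\|\Lambda C-C\wh\Lambda\|_F\le K\mu$, by (H2). Its off-diagonal part therefore
has Frobenius norm at most $2K\mu/g\le1/(4\sqrt n)$. Since the columns of $VC$
have norm at least 1, it follows that $|C_{ii}|\ge3/4$. Hence $\|C^{-1}\|\le2$
and $\|\wh V^{-1}\|\le2K$.

Let $\wh Y=\wh V\wh\Lambda\wh V^{-1}$. By (H2) and \eqref{eq:small},
$\|\wh Y-Y\|\le2K\mu<a/2$. As $\|Y\|\le1+a/2$, von Neumann's inequality and the
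Schwarz lemma give
\[
\|f(\wh Y)\|\le1,\qquad\|f(\wh Y)-f(Y)\|\le\frac4a\|\wh Y-Y\|\le\frac{8K\mu}a.
\]
By (H3), the number $\gamma=\|\wh Z-f(\wh Y)\|$ satisfies
$\gamma\le2K\mu(2+\gamma)$, so $\gamma\le8K\mu$. Adding \eqref{eq:approx} and
the error in the mean, we obtain a total error of at most
\[
2t^{dk}+17K\mu/a\le2t^{dk}+\overline\mu\,t^{1/n-1}=3\overline\mu^{\,\theta}.
\]
\qed

In the real case with $k=1$, the algorithm returns $\re f(X+\cu\delta E)$, and
the exponent is $2n/(3n-1)>2/3$.

\section{Numerical values and conclusions}\label{sec:num}
Table \ref{tab:1} evaluates Theorem \ref{th:low} and Proposition \ref{prop:up}
in double precision, for a value of $n$ used in the experiments of \cite{bdlm}.
The entries are values of the bounds, not measured errors. For $k=1$ and $k=2$,
every sampling method must lose accuracy in the worst case. For $k=4$ the lower
bound falls below $\mu$, which is consistent with the nearly full accuracy
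reported in \cite{bdlm} for that value.

\begin{table}[ht]
\centering
\begin{tabular}{|c|ccc|}\hline
$k$ & $\theta(2kn)$ & any sampling method & averaging\\ \hline
1 & 0.667 & $\ge3.9\cdot10^{-13}$ & $\le7.3\cdot10^{-11}$\\
2 & 0.800 & $\ge3.2\cdot10^{-15}$ & $\le6.0\cdot10^{-13}$\\
4 & 0.889 & $\ge1.3\cdot10^{-16}$ & $\le2.5\cdot10^{-14}$\\ \hline
\end{tabular}
\caption{Worst-case error with $kn$ exponentials, for $n=512$ and
$\mu=2^{-52}$}\label{tab:1}
\end{table}

Theorems \ref{th:low} and \ref{th:fixed} concern linear sampling methods and
worst-case errors. They do not apply to the Taylor series method or to repeated
squaring. Nor do they cover methods designed only for the Erlangian subclass,
where the untruncated generating function is analytic in a half-plane. Such
analyticity can reduce the number of samples, as Melenk and Nick \cite{mn24}
show for convolution quadrature.

The constants in Section \ref{sec:gen} are crude. In particular, Theorem
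\ref{th:fl} identifies the exponent but gives no useful bound in double
precision. We also do not know whether the factor $\sqrt n$ in Theorem
\ref{th:low} can be removed.

\begin{thebibliography}{99}
\bibitem{aw92} J. Abate and W. Whitt. Numerical inversion of probability
generating functions. {\em Oper. Res. Lett.}, 12, 1992.

\bibitem{ah10} A.~H. Al-Mohy and N.~J. Higham. The complex step approximation to
the Fr\'echet derivative of a matrix function. {\em Numer. Algorithms}, 53, 2010.

\bibitem{ajj} J.~M. Ash, S. Janson and R.~L. Jones. Optimal numerical
differentiation using $N$ function evaluations. {\em Calcolo}, 21, 1984.

\bibitem{bgks} J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava.
Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely
continuous perturbations. arXiv:2005.08930.

\bibitem{bkms} J. Banks, A. Kulkarni, S. Mukherjee and N. Srivastava. Gaussian
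regularization of the pseudospectrum and Davies' conjecture. {\em Comm. Pure
Appl. Math.}, 74, 2021. arXiv:1906.11819.

\bibitem{bini84} D. Bini. Parallel solution of certain Toeplitz linear systems.
{\em SIAM J. Comput.}, 13, 1984.

\bibitem{bdlm} D.~A. Bini, S. Dendievel, G. Latouche and B. Meini. Computing the
exponential of large block-triangular block-Toeplitz matrices encountered in
fluid queues. arXiv:1502.07533.

\bibitem{bornemann} F. Bornemann. Accuracy and stability of computing high-order
derivatives of analytic functions by Cauchy integrals. {\em Found. Comput.
Math.}, 11, 2011.

\bibitem{ds01} K.~R. Davidson and S.~J. Szarek. Local operator theory, random
matrices and Banach spaces. In {\em Handbook of the Geometry of Banach Spaces},
vol.~1. North-Holland, 2001.

\bibitem{davies} E.~B. Davies. Approximate diagonalization. {\em SIAM J. Matrix
Anal. Appl.}, 29, 2007.

\bibitem{jss} V. Jain, A. Sah and M. Sawhney. On the real Davies' conjecture.
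arXiv:2005.08908.

\bibitem{kane} D.~M. Kane. The Gaussian surface area and noise sensitivity of
degree-$d$ polynomial threshold functions. {\em Comput. Complexity}, 20, 2011.

\bibitem{lubich} C. Lubich. Convolution quadrature and discretized operational
calculus II. {\em Numer. Math.}, 52, 1988.

\bibitem{lm67} J.~N. Lyness and C.~B. Moler. Numerical differentiation of
analytic functions. {\em SIAM J. Numer. Anal.}, 4, 1967.

\bibitem{mn24} J.~M. Melenk and J. Nick. Parsimonious convolution quadrature.
arXiv:2410.15079.

\bibitem{mr77} C.~A. Micchelli and T.~J. Rivlin. A survey of optimal recovery.
In {\em Optimal Estimation in Approximation Theory}. Plenum, 1977.

\bibitem{polya} G. P\'olya. Beitrag zur Verallgemeinerung des Verzerrungssatzes
auf mehrfach zusammenh\"angende Gebiete. {\em Sitzungsber. Preuss. Akad. Wiss.},
1928.

\bibitem{turan} P. Tur\'an. {\em On a New Method of Analysis and its
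Applications}. Wiley, 1984.
\end{thebibliography}

\end{document}
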